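# Harmonic Averaging of Inexact Critics: Order-Optimal Stabilizing Gains for Linear-Quadratic Adaptive Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which controller should be extracted from a run of undiscounted Q-function iteration with multiplicative errors. We consider a linear plant with quadratic utility and quadratic critics, and assume that the optimal cost of the next state is at most $\lambda$ times the current utility. Each critic may differ from its target by a factor in $[\underline\epsilon,\bar\epsilon]$ at every state-action pair. If $\bar\epsilon/\underline\epsilon<1+1/\lambda$, the greedy gain of the harmonic mean of sufficiently many critic matrices is stabilizing. For error factors $1\pm\delta$ with $(1+\lambda)\delta$ small, its limiting relative excess cost is $O((1+\lambda)^2\delta^2)$ in every dimension. For large $\lambda$, both the tolerance and the excess cost are of optimal order among all rules that compute a static gain from the critics. In contrast, arithmetic averaging of critics or gains can destabilize the plant at errors of order $1/(\lambda\ln\lambda)$. The positive result extends locally to nonlinear plants with smooth critics.**

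## I. Introduction

Value iteration on the state-action value function needs no plant model, which makes it a natural basis for data-driven adaptive dynamic programming (ADP). Li, Liu, Wang, and Li [1] studied the undiscounted iteration in which each critic matches its Bellman target up to a factor between $\underline\epsilon$ and $\bar\epsilon$. They used the assumption of relaxed dynamic programming [2], with constant $\lambda$, and proved that the critics approach a band around the optimum if $\bar\epsilon<1+1/\lambda$. Their algorithm returns the last actor. That actor need not be stabilizing: Remark 3 below gives a linear plant on which it fails at errors of order $\lambda^{-3/2}$.

Liu and Wei [3] analyzed multiplicative errors for state value functions. Heydari [4] proved stability for errors bounded by the utility, provided that successive critics are close. Granzotto et al. [5] gave stability guarantees for exact value iteration with a stopping rule. For the linear-quadratic problem, Song et al. [6] proved local input-to-state stability of inexact value iteration, with unspecified margins. Inexact policy iteration was studied in [7] and, with explicit constants and a quadratic cost floor, in [8]. Mania et al. [9] bounded the excess cost quadratically in the model error, with system-dependent constants. These results concern the current iterate.

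Several iterates can also be combined. For discounted Markov decision processes, Scherrer and Lesner [10] gained one horizon factor by cycling through the stored policies. Their controller is time-varying, and their bound is linear in the error. Anschel et al. [11] averaged critics arithmetically to reduce variance.

In this paper, we ask whether the critics of [1] determine a single stabilizing linear gain when the errors are of order $1/\lambda$, and how good that gain can be. The errors may change arbitrarily between iterations, so the critics need not converge. We obtain three results for quadratic critics.

1. Averaging the *inverses* of the critic matrices yields a stabilizing gain whenever $\bar\epsilon/\underline\epsilon<1+1/\lambda$. Its limiting excess cost is of second order in the error, with an explicit dimension-free constant (Theorem 1).
2. For large $\lambda$, no rule that computes a static gain from the critics improves either order, even with two states (Theorem 2).
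3. Arithmetic averaging loses at least a factor of order $\ln\lambda$ in tolerance (Theorem 3).

The convexity of Lyapunov inequalities in inverse variables is classical [12], and harmonic means of Lyapunov matrices appear in [13]. We also use the variational formula for parallel sums [14] and a matrix Kantorovich inequality [15]. To our knowledge, their application to a nonconvergent critic sequence and the three results above are new.

Section II states the problem. Section III presents the algorithm, its error bound, and the extension to neural critics. Section IV proves the lower bounds through two examples, and Section V concludes.

## II. Problem Statement

Consider the unknown stabilizable plant

$$x_{k+1}=Ax_k+Bu_k=Mz_k,\qquad z_k=(x_k,u_k)\in\mathbb R^{n+m},\quad M=[A\;\;B].\tag{1}$$

The utility is $U(z)=z^{\mathrm T}Sz$ with $S\succ0$. The cost of the feedback $u=Kx$ from the initial state $x$ is $J(x,K)=\sum_{k\ge0}U(z_k)$. The optimal value functions are

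$$V^*(x)=x^{\mathrm T}P^*x,\qquad Q^*(z)=z^{\mathrm T}H^*z,\qquad H^*=S+M^{\mathrm T}P^*M,$$

and $K^*$ denotes the optimal gain.

For $H\succeq0$, define $\pi(H)$ by $x^{\mathrm T}\pi(H)x=\min_u z^{\mathrm T}Hz$. If $H\succ0$, the minimizer is $u=K(H)x$ with $K(H)=-H_{uu}^{-1}H_{ux}$, and block inversion gives

$$\pi(H)^{-1}=(H^{-1})_{xx},\qquad K(H)=(H^{-1})_{ux}\,\pi(H).\tag{2}$$

The Bellman operator on quadratic critics is $T(H)=S+M^{\mathrm T}\pi(H)M$.

We use the growth assumption of [1], [2].

*Assumption 1:* For some $\lambda>0$, the inequality $V^*(x')\le\lambda U(x,u)$ holds, where $x'$ is the successor of $(x,u)$. For (1), this means $M^{\mathrm T}P^*M\preceq\lambda S$.

The error condition of [1], with $0<\underline\epsilon\le1\le\bar\epsilon$, is

$$\underline\epsilon\big[U(x,u)+\min_{u'}\hat Q_{i-1}(x',u')\big]\le\hat Q_i(x,u)\le\bar\epsilon\big[U(x,u)+\min_{u'}\hat Q_{i-1}(x',u')\big].\tag{3}$$

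It is written in [1] at the data points. We require it at all state-action pairs. For $\hat Q_i(z)=z^{\mathrm T}H_iz$, it takes the following form.

*Assumption 2:* The initial matrix satisfies $0\preceq H_0\preceq H^*$, for example $H_0=0$, and

$$\underline\epsilon\,T(H_{i-1})\preceq H_i\preceq\bar\epsilon\,T(H_{i-1}),\qquad i\ge1.\tag{4}$$

Our goal is to compute a gain from $H_1,H_2,\dots$ without using $M$.

## III. Iterative ADP with Harmonic Averaging

We first derive the algorithm, then bound its cost, and finally treat smooth critics on nonlinear plants.

### A. Derivation of the Algorithm

Suppose that $\kappa=\bar\epsilon/\underline\epsilon<1+1/\lambda$, and put

$$\chi=\frac{\kappa}{1+\lambda-\kappa\lambda},\qquad b=\frac{\bar\epsilon}{1+\lambda-\bar\epsilon\lambda},\qquad a=\frac b\chi,\qquad\rho=\frac\lambda{1+\lambda}.\tag{5}$$

Then $b\ge1$, and direct substitution gives

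$$a=1-(1-\underline\epsilon)(1+b\lambda),\qquad b=1+(\bar\epsilon-1)(1+b\lambda).\tag{6}$$

The first lemma recasts the argument of [1], [2]. It shows that the inexact iteration is an exact iteration for a time-varying utility.

*Lemma 1:* Let Assumptions 1 and 2 hold with $\kappa<1+1/\lambda$. Define $P_i=\pi(H_i)$ and $S_i=H_i-M^{\mathrm T}P_{i-1}M$. Then, for $i\ge1$,

$$aS\preceq S_i\preceq bS,\qquad a(1-\rho^i)P^*\preceq P_i\preceq bP^*.\tag{7}$$

*Proof:* The bounds on $P_i$ hold for $i=0$. Suppose that they hold for $i-1$. Assumption 1 gives $T(H_{i-1})\preceq(1+b\lambda)S$. Since $S_i=S+H_i-T(H_{i-1})$, the bounds on $S_i$ follow from (4) and (6). Hence $H_i\preceq bH^*$. Assumption 1 also gives $M^{\mathrm T}P^*M\preceq\rho H^*$, so

$$H_i\succeq a\big(H^*-\rho^{i-1}M^{\mathrm T}P^*M\big)\succeq a(1-\rho^i)H^*.$$

Applying the monotone map $\pi$ completes the induction. ■

For positive definite matrices $X_1,\dots,X_N$, write

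$$\operatorname{AM}(X_j)=\frac1N\sum_jX_j,\qquad\operatorname{HM}(X_j)=\Big(\frac1N\sum_jX_j^{-1}\Big)^{-1}.$$

*Lemma 2:* The harmonic mean is monotone in its arguments, and $\operatorname{HM}(X_j)\preceq\operatorname{AM}(X_j)$. For positive definite matrices of compatible sizes,

$$\operatorname{HM}(X_j+M^{\mathrm T}Y_jM)\succeq\operatorname{HM}(X_j)+M^{\mathrm T}\operatorname{HM}(Y_j)M,\tag{8}$$

$$\pi\big(\operatorname{HM}(X_j)\big)=\operatorname{HM}\big(\pi(X_j)\big).\tag{9}$$

*Proof:* As in [14],

$$z^{\mathrm T}\operatorname{HM}(X_j)z=\min\Big\{\frac1N\sum_jz_j^{\mathrm T}X_jz_j:\ \frac1N\sum_jz_j=z\Big\},$$

with minimizer $z_j=X_j^{-1}\operatorname{HM}(X_1,\dots,X_N)z$. Monotonicity follows, and the choice $z_j=z$ gives the comparison with the arithmetic mean. If the $z_j$ average to $z$, then the $Mz_j$ average to $Mz$, which proves (8). Finally, (9) follows from (2). ■

These properties lead to the following algorithm. It changes only the output of the iteration and stores one additional matrix.

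> **Algorithm 1: Iterative ADP with Harmonic Averaging**
>
> Step 1. Run $2N$ critic updates.
>
> Step 2. During the last $N$ updates, accumulate $\Sigma=\sum_{i=N+1}^{2N}H_i^{-1}$.
>
> Step 3. Return $\bar K_N=\Sigma_{ux}\Sigma_{xx}^{-1}$.

By (2), $\bar K_N$ is the greedy gain of $\operatorname{HM}(H_{N+1},\dots,H_{2N})$.

### B. Error Bounds

*Theorem 1:* Let Assumptions 1 and 2 hold with $\kappa<1+1/\lambda$. Suppose that $N\ge1+\lambda$ and $\eta:=2\lambda\chi^2/N<1$. Then $A+B\bar K_N$ is Schur stable, and for every $x\ne0$,

$$\frac{J(x,\bar K_N)}{V^*(x)}-1\le\frac{(1+\chi)^2}{\chi(1-\eta)^2}-4.\tag{10}$$

In particular,

$$\limsup_{N\to\infty}\ \sup_{x\ne0}\ \frac{J(x,\bar K_N)}{V^*(x)}-1\le\frac{(\chi-1)^2}{\chi}=\frac{(1+\lambda)^2(\kappa-1)^2}{\kappa(1+\lambda-\kappa\lambda)}.\tag{11}$$

*Proof:* All means are taken over $i=N+1,\dots,2N$. Put

$$\bar H=\operatorname{HM}(H_i),\qquad\bar P=\pi(\bar H),\qquad S_h=\operatorname{HM}(S_i),\qquad S_a=\operatorname{AM}(S_i).$$

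By (7) and (9), $\bar P=\operatorname{HM}(P_i)\preceq bP^*$. Fix $x$ with $V^*(x)=1$. Let $z=(z_k)$ and $z^*=(z_k^*)$ be the trajectories from $x$ under $\bar K_N$ and $K^*$.

*Step 1: Stability.* Since $\rho^N\le e^{-1}$, (7) gives $P_N\succeq aP^*/2\succeq\bar P/(2\chi)$. Therefore

$$\operatorname{HM}(P_{i-1})^{-1}\preceq\bar P^{-1}+\frac1NP_N^{-1}\preceq\Big(1+\frac{2\chi}N\Big)\bar P^{-1}.$$

It follows that $\operatorname{HM}(P_{i-1})\succeq\bar P-(2\chi b/N)P^*$. Apply (8) to $H_i=S_i+M^{\mathrm T}P_{i-1}M$ and use Assumption 1 to obtain

$$\bar H\succeq S_h-\eta aS+M^{\mathrm T}\bar PM.$$

Along $z$ we have $z_k^{\mathrm T}\bar Hz_k=x_k^{\mathrm T}\bar Px_k$. Hence

$$x_k^{\mathrm T}\bar Px_k-x_{k+1}^{\mathrm T}\bar Px_{k+1}\ge z_k^{\mathrm T}(S_h-\eta aS)z_k\ge(1-\eta)aU(z_k).$$

This proves stability. Summing over $k$ gives

$$\sum_kz_k^{\mathrm T}(S_h-\eta aS)z_k\le x^{\mathrm T}\bar Px,\qquad J(x,\bar K_N)\le\frac\chi{1-\eta}.\tag{12}$$

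*Step 2: An upper bound on $\bar P$.* Let $P_a=\operatorname{AM}(P_i)$. By the definition of $\pi$,

$$x_k^{*\mathrm T}P_ix_k^*\le z_k^{*\mathrm T}S_iz_k^*+x_{k+1}^{*\mathrm T}P_{i-1}x_{k+1}^*.$$

Average over $i$. Using $\operatorname{AM}(P_{i-1})\preceq P_a+(b/N)P^*$, Assumption 1, and $b\lambda/N\le\eta a$, we get

$$x_k^{*\mathrm T}P_ax_k^*-x_{k+1}^{*\mathrm T}P_ax_{k+1}^*\le z_k^{*\mathrm T}(S_a+\eta aS)z_k^*.$$

Since $\bar P\preceq P_a$, summing over $k$ and using (12) yields

$$\sum_kz_k^{\mathrm T}(S_h-\eta aS)z_k\le\sum_kz_k^{*\mathrm T}(S_a+\eta aS)z_k^*.\tag{13}$$

*Step 3: Cancellation of the first-order error.* Choose coordinates on $\mathbb R^{n+m}$ in which $S=I$, and regard trajectories as elements of $\ell^2$. Matrices act termwise on sequences. Put

$$c=\frac{a+b}2,\qquad\theta=\frac{b-a}{b+a},\qquad\sigma=\sqrt{1-\theta^2},\qquad\Gamma=\frac1{1-\eta}.$$

Write $S_i=c(I+E_i)$ with $\|E_i\|\le\theta$, and let $E$ be the arithmetic mean of the $E_i$. The Kantorovich-type inequality $(I+E_i)^{-1}\preceq\sigma^{-2}(I-E_i)$ holds eigenvalue by eigenvalue. Averaging it gives

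$$S_h\succeq c\sigma^2(I-E)^{-1},\qquad S_a=c(I+E).$$

We have $\|z^*\|=1$ and $a/c=1-\theta$. By (12), $(1-\theta)(1+\|z\|^2)\le2\Gamma$. Since $2\eta\Gamma=2\Gamma-2$, inequality (13) implies

$$\sigma^2\langle z,(I-E)^{-1}z\rangle\le2\Gamma-1+\langle z^*,Ez^*\rangle.$$

For every unit vector $y\in\ell^2$, the left side is at least $2\sigma\langle y,z\rangle-\langle y,(I-E)y\rangle$. Thus

$$2\sigma\langle y,z\rangle\le2\Gamma+\langle z^*-y,E(z^*+y)\rangle\le2\Gamma+\theta\|z^*-y\|\,\|z^*+y\|.\tag{14}$$

Let $d=z-z^*$ and $t=\|d\|$. For every real $s$, the sequence $z^*+sd$ is a trajectory from $x$. Optimality of $z^*$ therefore gives $\langle z^*,d\rangle=0$, so $J(x,\bar K_N)=1+t^2$.

If $t=0$, there is nothing to prove. Otherwise, take $y=z^*\cos\phi+(d/t)\sin\phi$ with $0\le\phi\le\pi/2$. Then $\|z^*-y\|\,\|z^*+y\|=2\sin\phi$, and (14) becomes

$$\sigma\cos\phi+(\sigma t-\theta)\sin\phi\le\Gamma.$$

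Maximizing over $\phi$ shows that

$$\sigma t\le\theta+\sqrt{\Gamma^2-\sigma^2}\le2\sqrt{\Gamma^2-\sigma^2}.$$

Since $4/\sigma^2=(1+\chi)^2/\chi$, this is (10). Letting $N\to\infty$ gives (11). ■

*Remark 1:* When $\underline\epsilon=1$, the hypothesis on $\kappa$ is exactly the boundedness condition of [1]. When the error factors are $1\pm\delta$ and $(2\lambda+1)\delta\le1/2$, the right side of (11) is at most $8(1+\lambda)^2\delta^2$. Thus the cost error is of the order of the square of the width of the band in [1]. The reason is that the two means in (13) agree to first order.

*Remark 2:* For fixed $\chi$, stability requires only $O(1+\lambda)$ updates. For comparison, the general horizon bound for the greedy policy under a comparable growth condition has order $\lambda\ln\lambda$, even without errors [16].

### C. Neural Network Implementation for Nonlinear Plants

For smooth critics, such as networks with hyperbolic tangent activations, Algorithm 1 can be applied to the Hessians at the origin.

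*Corollary 1:* Let $x_{k+1}=f(x_k,u_k)$, where $f(0,0)=0$ and $f$ is differentiable at the origin. Let the controls range over a fixed neighborhood of zero, and let $U(z)=z^{\mathrm T}Sz$ with $S\succ0$. Suppose that:

1. $V^*(f(x,u))\le\lambda U(x,u)$ near the origin;
2. $\hat Q_0=0$, and every $\hat Q_i$ is nonnegative and is $C^2$ near the origin;
3. (3) holds for all $x$ near the origin and all admissible $u$, with $\kappa<1+1/\lambda$.

Apply Algorithm 1 to $H_i=\frac12\nabla^2\hat Q_i(0)$, with $N$ as in Theorem 1. Then $u=\bar K_Nx$ is locally exponentially stabilizing, and the upper limit of the left side of (10) as $x\to0$ satisfies the same bound.

*Proof:* Let $M$ be the Jacobian of $f$ at the origin. We verify Assumptions 1 and 2 for this linear plant.

Near the origin, $V^*(x)\le(1+\lambda)U(x,0)$. Take $x^{(l)}\to0$ with $x^{(l)}/|x^{(l)}|\to\xi$, and choose trajectories from $x^{(l)}$ whose costs are within $|x^{(l)}|^3$ of optimal. After division by $|x^{(l)}|$, they are bounded in $\ell^2$. Any termwise subsequential limit is a trajectory of the linear plant from $\xi$. Fatou's lemma shows that the linear plant is stabilizable and that

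$$V^*(x)\ge x^{\mathrm T}P^*x-o(|x|^2).\tag{15}$$

Evaluating hypothesis 1 at $sz$ and letting $s\to0$ now gives $M^{\mathrm T}P^*M\preceq\lambda S$.

For $i\ge1$, (3) gives $\hat Q_i(0)=0$ by induction, and $\hat Q_i\ge\underline\epsilon U$ for $x$ near zero. Hence $\hat Q_i(z)=z^{\mathrm T}H_iz+o(|z|^2)$, and its minimizing controls are $O(|x|)$. It follows that $\min_u\hat Q_i(x,u)=x^{\mathrm T}\pi(H_i)x+o(|x|^2)$. Rescaling (3) gives (4).

Theorem 1 and linearization prove local exponential stability. The nonlinear closed-loop cost equals the linear one up to $o(|x|^2)$, so (15) gives the cost bound. ■

## IV. Worst-Case Study

Both examples in this section are analytic. The symbols $C$, $c$, $C_j$, and $c_j$ denote positive absolute constants.

*Example 1: (Two Plants with the Same Critics)* Let $S=I$, and consider the two plants

$$x_1'=\alpha x_1\pm gx_2,\qquad x_2'=(1-h)x_2+hu.\tag{16}$$

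The correct sign of the feedback from $x_1$ depends on the sign in (16). Critic errors can conceal this sign completely.

*Theorem 2:* For all sufficiently large $\lambda$ and all $0<\delta\le1/2$, the parameters in (16) can be chosen so that both plants satisfy Assumption 1, and one sequence $H_0=0,H_1,\dots$ satisfies (4) for both, with $\underline\epsilon=1-\delta$ and $\bar\epsilon=1$. Moreover:

1. If $\lambda\delta\ge C_1$, no gain stabilizes both plants.
2. If $\lambda\delta<C_1$, every gain that stabilizes both plants has cost at least $(1+c_1\lambda^2\delta^2)V^*(x)$ on one of them, from $x=(1,0)$.

*Proof:* Put $h=C_0/\lambda\le1/4$, with $C_0$ fixed below, and set $C_1=4C_0$. The two cases are then $\delta\ge4h$ and $\delta<4h$. Choose

$$(\alpha,g)=(1,\,h/2)\ \text{ in case 1},\qquad(\alpha,g)=(1-h,\,\delta/8)\ \text{ in case 2}.$$

In both cases, $g\le\min\{h/2,\delta/8\}$.

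*Assumption 1.* In case 1, the feedback $u=\mp x_1/2$ gives the closed-loop matrix $(1-h/2)I+hW$, where $W^2=0$ and $\|W\|=1$. In case 2, the feedback $u=0$ gives a matrix of norm at most $1-h/2$. In either case $P^*\preceq(C/h)I$. Since $\|M\|\le2$, Assumption 1 holds if $C_0=4C$.

*The common critics.* Let $T_\pm$ be the Bellman operators of (16), and let $T_0$ be the operator obtained by setting $g=0$. Define $H_{i+1}=\gamma T_0(H_i)$ with $\gamma=1-\delta/2$. Then $\pi(H_i)=\operatorname{diag}(p_i,q_i)$, where $p_0=q_0=0$ and

$$p_{i+1}=\gamma(1+\alpha^2p_i),\qquad q_{i+1}=\gamma\Big(1+\frac{(1-h)^2q_i}{1+h^2q_i}\Big).$$

Induction gives $q_i\le1/h$, and hence $q_{i+1}\ge\gamma(1+(1-3h)q_i)$.

Set $r=\gamma\alpha^2$ and $s=\gamma(1-3h)$. Then $0\le s\le r<1$, and in both cases $1-s\le\delta/2+3h\le4(1-r)$. Therefore

$$q_i\ge\gamma\frac{1-s^i}{1-s}\ge\frac\gamma4\,\frac{1-r^i}{1-r}=\frac{p_i}4.$$

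Since $p_i$ is increasing,

$$z^{\mathrm T}T_0(H_i)z\ge p_i\alpha^2x_1^2+q_{i+1}x_2^2\ge p_i\big(\alpha^2x_1^2+x_2^2/4\big).$$

Consequently,

$$\big|z^{\mathrm T}(T_\pm(H_i)-T_0(H_i))z\big|=p_i\big|g^2x_2^2\pm2\alpha gx_1x_2\big|\le(2g+4g^2)\,z^{\mathrm T}T_0(H_i)z.$$

As $2g+4g^2\le\delta/3$, we obtain $(1-\delta)T_\pm(H_i)\preceq H_{i+1}\preceq T_\pm(H_i)$.

*Failure of a common gain.* Given $K=(k_1,k_2)$, select the plant for which $\xi:=\pm ghk_1\ge0$. Its closed-loop characteristic polynomial is

$$D(w)=(w-\alpha)(w-\beta)-\xi,\qquad\beta=1-h+hk_2.$$

In case 1, $D(1)\le0$, so there is a real eigenvalue at least one.

In case 2, suppose that the closed loop is stable, and put $w=1/\alpha$. Then $D(w)>0$, so $w>\beta$. From the initial state $(1,0)$,

$$\sum_k\alpha^kx_{1,k}=\frac{w(w-\beta)}{D(w)}\ge\frac w{w-\alpha}=\frac1{1-\alpha^2}=:V_0.$$

The Cauchy–Schwarz inequality gives $J(x,K)\ge\sum_kx_{1,k}^2\ge V_0$.

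On the other hand, the control $u_k=\mp\tau\alpha^k$ produces

$$x_{2,k}=\mp\tau hk\alpha^{k-1},\qquad x_{1,k}=\alpha^k-\tau gh\binom k2\alpha^{k-2}.$$

Since $g\le h/2$, its cost is at most

$$V_0-\frac{2\tau gh\alpha^2}{(1-\alpha^2)^3}+\frac{C\tau^2}h.$$

Choose $\tau$ to be a small constant multiple of $g/h$, and use $h\le1-\alpha^2\le2h$. This gives $V^*(x)\le(1-cg^2/h^2)V_0$. Finally, $g/h=\lambda\delta/(8C_0)$. ■

A rule that sees only $S$, $\lambda$, $\delta$, and the critics must return the same gain for both plants. For large $\lambda$, Theorem 2 therefore matches both orders in Theorem 1. It does not restrict rules that identify the plant from the raw data.

*Example 2: (Delay Line)* Let $n=4L-1$, $m=1$, and $S=I$. Order the coordinates as $z=(z_0,\dots,z_n)=(u,x_1,\dots,x_n)$, and let

$$x_j'=z_{j-1},\qquad j=1,\dots,n.\tag{17}$$

Then $K^*=0$ and $H^*=\operatorname{diag}(n+1,n,\dots,1)$, and Assumption 1 holds with $\lambda=n$.

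Stabilizing gains are known to form a nonconvex set [17]. The next theorem shows that this matters even when the errors are far below the threshold of Theorem 1. Its proof uses the sensitivity of spectral factors to small uniform perturbations, a phenomenon studied in [18].

*Theorem 3:* For every sufficiently large $L$, the plant (17) admits a sequence $H_0=0,H_1,\dots$ that satisfies (4) with error factors $1\pm\delta$, where $\delta\le C/(\lambda\ln\lambda)$, and has the following property. For all sufficiently large $N$, neither $K(\operatorname{AM}(H_i))$ nor the arithmetic mean of the gains $K(H_i)$ is stabilizing. Both means are taken over $N<i\le2N$.

*Proof:* The exact iteration reaches $H^*$ after $n+1$ steps. From then on, let $H_i=T(H_{i-1})+E_i$, where $E_i$ is symmetric, is supported on $z_0,\dots,z_{2L-1}$, and has norm at most $1/2$. Induction gives $\frac12H^*\preceq H_i\preceq\frac32H^*$ and $T(H_i)\succeq\frac12H^*$. The diagonal entries of $H^*$ on the support exceed $2L$. Thus (4) holds with

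$$\delta=\sup_i\|E_i\|/L.\tag{18}$$

*A polynomial with nearly constant modulus and large phase.* Put $t=1-L^{-1/2}$ and $\vartheta=\pi/\operatorname{artanh}t\le4\pi/\ln L$. Define

$$\varphi_0(\omega)=\exp\big(\vartheta\arctan(t\omega)\big).$$

The real part of $\arctan$ lies in $(-\pi/4,\pi/4)$ on the open unit disk. Hence $e^{-\vartheta}\le|\varphi_0|\le e^\vartheta$ for $|\omega|<1/t$. Also, $\varphi_0(0)=1$ and $\varphi_0(\mathrm i)=-1$.

Let $\varphi$ be the Taylor polynomial of $\varphi_0$ of degree at most $L-1$. Cauchy's estimates give

$$|\varphi-\varphi_0|\le e^\vartheta\frac{t^L}{1-t}\le e^\vartheta\sqrt L\,e^{-\sqrt L}\qquad(|\omega|\le1).$$

For large $L$, the real polynomial $\varphi$ therefore has no zeros in the closed unit disk and satisfies $\operatorname{Re}\varphi(\mathrm i)<0$. On the unit circle, the function $\Phi=|\varphi|^2-1=\sum_{|l|<L}\Phi_l\omega^l$ satisfies $\|\Phi\|_\infty\le C/\ln L$.

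*Two error matrices.* Let $G_\ell$ be the Toeplitz matrix $(\Phi_{j-k})_{0\le j,k<\ell}$, padded with zeros. Then $\|G_\ell\|\le\|\Phi\|_\infty$. For $\psi=(1,\omega,\dots,\omega^n)$, $|\omega|=1$, and $L\le\ell\le2L$,

$$\psi^{\mathrm H}G_\ell\psi=\sum_{|l|<L}(\ell-|l|)\Phi_l\omega^l.$$

Define $E_+=4(G_{2L}-G_L)$, and define $E_-$ in the same way from $\varphi(-\omega)$. Then

$$\psi^{\mathrm H}(I+E_\pm)\psi=4L|\varphi(\pm\omega)|^2,\qquad\|E_\pm\|\le C/\ln L.\tag{19}$$

If $E_\pm$ is added at every step, the iteration is the Riccati iteration for the positive definite utility $I+E_\pm$. It converges to the stabilizing solution $H_\pm$. By monotonicity, the convergence is uniform over initial matrices between $\frac12H^*$ and $\frac32H^*$.

For a gain $K$, put $k_K(\omega)=1-\sum_jK_j\omega^j$. The gain stabilizes (17) exactly when $k_K$ has no zeros in the closed unit disk. Let $K_\pm=K(H_\pm)$, $P_\pm=\pi(H_\pm)$, and $r_\pm=(H_\pm)_{uu}$. Completing the square gives

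$$z^{\mathrm H}(I+E_\pm)z=x^{\mathrm H}P_\pm x-(Mz)^{\mathrm H}P_\pm Mz+r_\pm|u-K_\pm x|^2.$$

At $z=\psi$ we have $Mz=\omega^{-1}x$, so the first two terms cancel. By (19),

$$r_\pm|k_{K_\pm}(\omega)|^2=4L|\varphi(\pm\omega)|^2\qquad(|\omega|=1).$$

Both polynomials have no zeros in the closed disk and equal one at zero. Hence $k_{K_\pm}(\omega)=\varphi(\pm\omega)$ and $r_\pm=4L$.

*The averaged gain.* Apply $E_+$ and $E_-$ alternately in blocks of lengths $1,2,3,\dots$. The required bound on $\delta$ follows from (18) and (19). As $N\to\infty$, the averaged critics tend to $(H_++H_-)/2$. Since $r_+=r_-$, both gains in the theorem tend to $K_\infty=(K_++K_-)/2$.

For real $s$, we have $k_{K_\infty}(\mathrm is)=\operatorname{Re}\varphi(\mathrm is)$. This equals one at $s=0$ and is negative at $s=1$. Thus $k_{K_\infty}$ has a zero in the open unit disk, and $A+BK_\infty$ has spectral radius greater than one. The same holds for all nearby gains. ■

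On this same run, Theorem 1 gives the harmonic mean a limiting relative excess cost of $O(1/\ln^2\lambda)$.

*Remark 3:* The last iterate can fail at still smaller errors. In Example 2, take $L\ge64$, let $e_j$ be the coordinate vectors, and put

$$D_k=e_kw_k^{\mathrm T}+w_ke_k^{\mathrm T},\qquad w_k=e_{k+1}+\dots+e_{k+L}.$$

Starting from $H^*$, add the errors $-4D_k/L$ in the order $k=L-1,\dots,0$. For $k\ge1$, the matrix $D_k$ does not involve $u$, and the Bellman update shifts it to $D_{k-1}$. The final critic is therefore $H^*-4D_0$. Its greedy control is $u=(x_1+\dots+x_L)/L$, which has a closed-loop eigenvalue equal to one. Since $\|D_k\|=\sqrt L$, (18) gives $\delta=4L^{-3/2}$.

## V. Conclusions

For linear-quadratic problems with quadratic critics, the harmonic mean turns an inexact and possibly nonconvergent run into one stabilizing gain whenever $\bar\epsilon/\underline\epsilon<1+1/\lambda$. Its limiting cost error is of second order and does not depend on the dimension. For large $\lambda$, the tolerance and the cost error are optimal up to absolute constants among static gains computed from the critics, whereas arithmetic averaging is not. For nonlinear plants with smooth critics, the guarantee is local. We have not determined the best constants or the exact tolerance of arithmetic averaging.
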